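\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\nx}{\operatorname{nx}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Nearly Full, Still Moving: Throughput within a Logarithm of Optimal on One-Way Torus Grids with Random Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two places per segment, a one-step look-ahead keeps automated guided vehicles free of deadlock while a single place is free. It promises only that some vehicle can move. We ask how many can be kept moving on a nearly full floor. The floor is closed, and routes are independent Markov chains that are never changed. We first find the exact cost of advancing one blocked vehicle by priority inheritance under the look-ahead. Read backwards, the moves form a piece of a random walk on the empty floor, and no deadlock-free rule that sees only the next turns of the leading vehicles needs fewer. If such advances take no time, the floor has the product form of an unblocked network restricted to the deadlock-free states, even for nonreversible routing. We then let each move take one step. On a one-way torus grid with $N$ segments of fixed size, a fixed turning probability, $Q$ vehicles and $H$ free places, a planner that reads the routes ahead sustains $\Omega(QH/(N\log(2+N/H)))$ moves per step. No schedule exceeds $\min\{Q,H\}$. At every density strictly between empty and full, the flow per segment can therefore be kept above a constant that does not depend on the size of the grid.
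\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{floor} of one-way aisles deadlocks when a cycle of segments fills up and each leading vehicle waits for the next segment of the cycle. OpenRing~\cite{openring} prevents this for automated guided vehicles (AGVs) by a guard that refuses the closing move. If every segment has two places, some other move is then available. The same work computes the fundamental diagram of a single ring. With a fixed positive crossing delay, the total flow of a nearly full ring is proportional to its number of free places, or \emph{holes}~\cite[Prop.~6]{openring}.

A network differs from a ring in one basic way. On a ring, the AGV behind a hole always wants it. At a crossing, both leading AGVs may want the other outgoing segment, and the hole is then useless. A grid can be half empty and free of deadlock while the guard admits exactly one move (Remark~\ref{rem:one}). Traffic theory suggests that such uneven states are the normal outcome, since congested networks with turns are unstable and jam far below full density~\cite{daganzo}. The guard might therefore replace a floor that has stopped by a floor on which one AGV moves at a time. Its progress guarantee, one move per bounded interval~\cite[Thm.~3]{openring}, does not exclude this.

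We study a fixed fleet that follows random routes on a closed floor. Neither of the usual remedies applies: no AGV can be kept outside, and none can be rerouted. Only the order of moves is free. We ask three questions.
\begin{itemize}
\item[(Q1)] How many moves does it take to advance one blocked AGV without creating a deadlock?
\item[(Q2)] Which states does the floor visit when AGVs are advanced in this way?
\item[(Q3)] Can a grid, like a ring, turn its holes into flow at every density?
\end{itemize}

All results assume $B\ge2$ places per segment and independent Markov routes.

\begin{itemize}
\item \textbf{The exact cost of an advance (Q1).}
On any floor, priority inheritance under the guard makes moves that trace a piece of a free random walk backwards (Theorem~\ref{thm:push}). Among safe rules that see only the next turns of leading AGVs, their number is stochastically least (Proposition~\ref{prop:least}).

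\item \textbf{A product form under deadlock avoidance (Q2).}
If advances are requested at Poisson times and take no time, the stationary law is that of the unblocked network, restricted to the safe states (Theorem~\ref{thm:product}). The routing need not be reversible, and one hole is enough.

\item \textbf{The fundamental diagram of a grid (Q3).}
On the one-way torus grid with unit-time moves, a planner that reads the routes ahead comes within a factor $O(\log(2+N/H))$ of the bound $\min\{Q,H\}$ (Theorem~\ref{thm:grid}). This holds for every grid size, fleet size and initial placement. The factor depends on the density of holes and not on the size of the grid.
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:model} give the background and the model. Sections~\ref{sec:push}--\ref{sec:grid} answer the questions in turn, and Section~\ref{sec:disc} states the limits of the answers. The Appendix contains the proofs.

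\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering\footnotesize
\caption{Results on closed networks near full density.}
\label{tab:work}
\setlength{\tabcolsep}{3pt}
\begin{tabularx}{\columnwidth}{lllX}
\toprule
Work & Network & Blocked vehicle & Result\\
\midrule
\cite{openring} & ring & waits & exact flow\\
\cite{daganzo} & symmetric & waits & instability\\
\cite{laval} & torus grid & redraws its turn & simulation\\
\cite{vandijk,boucherie} & any & skips the queue & product form\\
Theorem~\ref{thm:product} & any & pushes the queue & product form\\
Theorem~\ref{thm:grid} & torus grid & waits & flow up to a log\\
\bottomrule
\end{tabularx}
\end{table}

\emph{Deadlock avoidance and planning.} One-step look-ahead is exact for resources of capacity at least two~\cite{reveliotis}. We use its FIFO form and its alternative move from~\cite{openring}, which names planners aware of holes as an open direction. Priority inheritance is the basis of PIBT~\cite{pibt}, and routing empty vertices gives reachability on very dense maps~\cite{evr}. Both choose the paths of the agents. We execute plans by a dependency graph, as in~\cite{honig}. Fixed paths can be scheduled near-optimally with constant queues~\cite{lmr}, but there packets may wait in unbounded queues at their sources, so the network need never be full.

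\emph{Network fundamental diagrams.} Daganzo, Gayah and Gonzales~\cite{daganzo} explain early jamming by the instability of evenly congested states. In a fluid model, closing congested nodes raises the flow until a deadlock phase is reached~\cite{ezaki}. Simulations of torus grids find the congested flow insensitive to the signal policy~\cite{laval}. We know of no earlier lower bound that grows with the size of the grid for fixed random routes near full density (Table~\ref{tab:work}).

\emph{Queueing networks with blocking.} Closed networks with unlimited buffers have a product form~\cite{gordon}. A reversible process keeps its stationary weights when it is restricted to a subset of states~\cite{kelly}, but routing on one-way lanes is not reversible. For customers that keep their destinations, exact laws are known in special cases, usually under a population bound that rules out deadlock~\cite{balsamo}. If customers jump over full stations, the product form survives for general routing~\cite{vandijk,boucherie}. We use the balance equations of that model. What is new is that a FIFO floor can reproduce its occupancies with no overtaking and no change of route.

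\emph{Random forests and growth bounds.} Our law of the wait graph is the one sampled by Wilson's algorithm~\cite{wilson}. Undoing one move of an advance is a step of the tree-valued chain behind the Markov chain tree theorem and the Aldous--Broder algorithm~\cite{anantharam,aldous,broder}. See~\cite{hlt,fredes} for related reversals; \cite{fredes} also studies walks absorbed by holes. Proposition~\ref{prop:least} follows the pattern of cycle popping~\cite{wilson} and of least action principles~\cite{bond}. Theorem~\ref{thm:grid} combines longest-path bounds on throughput~\cite{martin}, counting of lattice animals~\cite{cox} and a Feynman--Kac estimate~\cite{kipnis}.

\section{Problem Formulation}\label{sec:model}

\subsection{Floor and routes}

A closed floor consists of crossings joined by $N$ one-way FIFO segments with $B\ge2$ places each. It has no entries or exits. It holds $Q\ge1$ AGVs and $H=BN-Q\ge1$ holes. The \emph{turning matrix} $P$ is an irreducible stochastic matrix on the segments with zero diagonal, and $P(s,s')>0$ only if $s'$ starts where $s$ ends. Its stationary law is $\pi$. A \emph{free walk} is a Markov chain with matrix $P$. Each AGV has an infinite route, drawn once as a free walk from its initial segment, independently of the others.

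The occupancy is $n=(n_s)$, the set of full segments is $F(n)$, and $\one_s$ is the unit vector of $s$. The \emph{head} of a nonempty segment $s$ is its first AGV. The \emph{wish} $\nx(s)$ is the next segment on the route of the head. The move $s\to\nx(s)$ is possible if $\nx(s)$ is not full.

\subsection{Wait graph and guard}

As in~\cite{openring}, a state is \emph{safe} if the wishes form no cycle within $F(n)$. The guard admits a possible move if its result is safe. A cycle of full segments never dissolves, since none of its heads can be the first to move.

\begin{definition}[Forest law]\label{def:forest}
The floor has the \emph{forest law at $n$} if its occupancy is $n$ and the remaining routes are independent free walks conditioned on the state being safe.
\end{definition}

Under this law the wishes on $F(n)$ form an acyclic map $f$ with probability $w(f)/Z(n)$, where
\begin{equation}\label{eq:Z}
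w(f)=\prod_{s\in F(n)}P(s,f(s)),\qquad Z(n)=\det(I-P_{F(n)}).
\end{equation}
Here $P_F$ is the restriction of $P$ to $F$, and the formula for $Z$ is the matrix-tree theorem. Since $H\ge1$, we have $Z(n)>0$. Given $f$, all further steps of the routes are unconditioned. The floor starts from an arbitrary placement under the forest law. This only says that it does not start in deadlock.

\subsection{Problem statement}

In each time step, a \emph{schedule} makes moves at distinct crossings, each of them possible at the start of the step. It may be randomized, and it may depend on the routes, which the planners of~\cite{openring} also see. Its \emph{throughput} is
\[
\Lambda=\liminf_{t\to\infty}\ \frac{1}{t}\,(\text{number of moves in the first $t$ steps}).
\]
The moves of one step use distinct AGVs and distinct holes, so
\begin{equation}\label{eq:upper}
\Lambda\le\min\{Q,H\}.
\end{equation}
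We seek a schedule that comes close to~\eqref{eq:upper}.

\section{Advancing One Blocked AGV}\label{sec:push}

\subsection{The push}

In a safe state, the \emph{chain} of a nonempty segment $v$ is $x_0=v$, $x_{i+1}=\nx(x_i)$, up to the first $q\ge1$ for which $x_q$ is not full.

\begin{definition}[Push]\label{def:push}
A \emph{push at $v$} repeats the following step until the head of $v$ has moved. Let $s\to r$ be the last link of the chain of $v$.
\begin{enumerate}
\item If the guard admits $s\to r$, make this move.
\item Otherwise the move would fill $r$ and close a cycle $r\to\dots\to u\to r$. Make the move $u\to r$ instead.
\end{enumerate}
\end{definition}

The guard admits the move in the second case~\cite[Lemma~5]{openring}. Indeed, $r$ holds $B-1\ge1$ AGVs, so its wish does not depend on who enters, and after the move its chain ends at $u$. The cycle avoids $s$, and hence it avoids $v$.

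Every move brings a new head forward, whose wish may close another cycle. The number of moves in a push is therefore unbounded, but its law can be found exactly.

\subsection{The law of a push}

\begin{definition}[Trail]\label{def:trail}
Let $n_v\ge1$ and $m=n-\one_v$. Run a free walk $X$ from $v$, and let $r$ be the first segment outside $F(m)$ that it visits at a positive time. If $r=v\in F(n)$, the walk \emph{fails}. Otherwise put $n'=m+\one_r$. If $r\notin F(n')$, the \emph{trail} of $X$ is its path up to this visit. If $r\in F(n')$, the trail extends to the last visit to $r$ before $X$ next leaves $F(n')$.
\end{definition}

The possible trails are the paths $\omega=(\omega_0,\dots,\omega_k)$, $k\ge1$, with $P(\omega):=\prod_{i<k}P(\omega_i,\omega_{i+1})>0$ and
\begin{equation}\label{eq:adm}
\omega_0=v,\quad \omega_k=r\notin F(n),\quad \omega_1,\dots,\omega_{k-1}\in F(n').
\end{equation}
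Note that $v\notin F(n')$. Let $\alpha_n(v)$ be the probability that the walk does not fail.

\begin{theorem}[Exact law]\label{thm:push}
Let the floor have the forest law at $n$, and let $n_v\ge1$. The push at $v$ ends almost surely.
\begin{enumerate}
\item[(i)] Its moves, read from last to first, form a path $\omega$ with the law of the trail of a free walk conditioned not to fail. Each path~\eqref{eq:adm} has probability $P(\omega)Z(n')/Z(n)$.
\item[(ii)] Given $\omega$, the floor has the forest law at $n'$.
\end{enumerate}
\end{theorem}

We call $\omega$ the trail of the push. In effect, one AGV drives through the jam as if the floor were empty, and a hole retraces its path. For $r\ne v$, the proof shows that the initial chain of $v$ is the loop erasure of $\omega$. The erased loops are the detours that the guard imposes.

By (ii), the theorem applies again to the next push, provided that its segment is chosen from the earlier trails and independent randomness.

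The detours cannot be avoided by a better rule with the same information.

\begin{proposition}[Least work]\label{prop:least}
Start from the forest law. Consider any rule that moves one AGV at a time, keeps the state safe, and sees nothing of the routes but the wishes of heads. Count its moves up to and including the first move out of $v$, with value $\infty$ if there is none. This count is stochastically at least the number of moves of the push at $v$.
\end{proposition}

\section{A Product Form on the Safe States}\label{sec:product}

Give each segment $v$ a Poisson clock of rate $\mu_v>0$. In the \emph{plain process}, a ring at a nonempty segment triggers a push there, which takes no time. In the \emph{thinned process}, the ring triggers the push only with probability $\alpha_n(v)$. One test walk, independent of the routes, can decide this.

\begin{theorem}[Product form]\label{thm:product}
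On every closed floor:
\begin{enumerate}
\item[(i)] In the plain process, the occupancy $n$ and the wishes $f$ of the full segments form a Markov chain. Its unique stationary law is proportional to
\begin{equation}\label{eq:product}
\prod_s\Bigl(\frac{\pi_s}{\mu_s}\Bigr)^{n_s}\prod_{s\in F(n)}P(s,f(s))\cdot\one\{f\text{ is acyclic}\}.
\end{equation}
\item[(ii)] In the thinned process, started from a forest law, the occupancy alone is an irreducible Markov chain. Its stationary law is proportional to $\prod_s(\pi_s/\mu_s)^{n_s}$.
\end{enumerate}
\end{theorem}

Law~\eqref{eq:product} is the law of the network with unlimited buffers~\cite{gordon}, conditioned on no overflow and no deadlock. Summing over $f$ shows that deadlock avoidance multiplies the weight of an occupancy by $\det(I-P_{F(n)})$. Thinning removes this factor and gives the occupancy process of jump-over blocking~\cite{vandijk}.

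\section{The Fundamental Diagram of a Grid}\label{sec:grid}

The \emph{one-way torus grid} has $D\times D$ crossings, with $D\ge4$ even. Neighbouring rows run in opposite directions, and so do neighbouring columns. Thus $N=2D^2$. At each crossing an AGV turns with probability $p\in(0,1)$ and otherwise goes straight. The matrix $P$ is doubly stochastic.

\begin{remark}[Holes need not help]\label{rem:one}
Choose one outgoing segment at each crossing so that the chosen segments contain a single cycle. Fill them except for one place on that cycle, and let each head wish the next chosen segment. Leave the other $N/2$ segments empty. This state is safe and has $H>Q$, yet the guard admits one move.
\end{remark}

Moves now take time, so many pushes must run at once. The planner uses the thinned process only to list them. Put
\begin{equation}\label{eq:ell}
\ell=\sqrt{BN/H}>1,\qquad \kappa=1+\ln\ell.
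\end{equation}
Up to a constant, $\ell$ is the mean spacing of the holes.

\begin{definition}[Push schedule]\label{def:sched}
The planner simulates the thinned process on the given routes, with $\mu_v=\ell^{-2}$. We call its time \emph{planning time}. Two pushes \emph{conflict} if their trails touch a common crossing. On the floor, a push starts as soon as all earlier conflicting pushes have ended, and then makes one move per step.
\end{definition}

\begin{theorem}[Throughput]\label{thm:grid}
For $B\ge2$ and $p\in(0,1)$ there is $c=c(B,p)>0$ with the following property. On every one-way torus grid, for every $1\le Q<BN$ and every initial placement under the forest law, the push schedule visits only safe states. Almost surely, every AGV moves infinitely often and
\begin{equation}\label{eq:main}
\Lambda\ \ge\ c\,\frac{QH}{N\ln(2+N/H)}.
\end{equation}
\end{theorem}

Since $\max\{Q,H\}\ge N$, the right side is at least $c\min\{Q,H\}/\ln(2+N/H)$. So the law of the ring holds on the grid up to one logarithm.

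\begin{corollary}[No jamming below full density]\label{cor:fd}
In the setting of Theorem~\ref{thm:grid}, let a fraction $\varepsilon\in(0,1)$ of the places be free. For every grid size, the flow per segment of the push schedule satisfies
\[
\frac{c\,\varepsilon(1-\varepsilon)}{\ln(2+1/\varepsilon)}\ \le\ \frac{\Lambda}{N}\ \le\ B\min\{\varepsilon,1-\varepsilon\},
\]
and the upper bound holds for every schedule.
\end{corollary}

Theorem~\ref{thm:grid} follows from two estimates. A \emph{dependency path} is a sequence of pushes, increasing in planning time, in which consecutive pushes conflict.

\begin{lemma}[Work]\label{lem:work}
Almost surely, the long-run number of moves per unit of planning time is at least $Q/(2B^2)$.
\end{lemma}

\begin{lemma}[Depth]\label{lem:depth}
There are constants $A$ and $C_1$, depending only on $B$ and $p$, such that the following holds if $D\ge A\ell\sqrt\kappa$. Almost surely, for all large $T$, every dependency path in planning time $[0,T]$ contains at most $C_1\ell^2\kappa T$ moves.
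\end{lemma}

A planar walk needs about $\ell^2\kappa$ steps to find one of a set of points with spacing $\ell$, which explains the logarithm. The difficulty in Lemma~\ref{lem:depth} is to make $C_1$ independent of $D$. A large grid typically contains large regions without holes, where pushes are slow, and a dependency path may seek them out. We show that no path stays near such regions for long.

\section{Discussion}\label{sec:disc}

\emph{The logarithm.} The bounds~\eqref{eq:upper} and~\eqref{eq:main} match up to a constant when a fixed fraction of the places is free. As that fraction tends to zero, they differ by its logarithm. We do not know whether this loss is necessary.

\emph{Scope.} The floor is closed, turns are Markov, and a move is an abstract unit step. Routes towards destinations and vehicle dynamics are not covered. The constants are far from practical, and we report no experiments. Theorem~\ref{thm:grid} concerns a planner that reads the routes ahead. It says nothing about first-come service or local signal control, so it is consistent with~\cite{daganzo,laval}.

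\emph{Relation to OpenRing.} Every move of the push schedule passes the guard. Its order is acyclic, so finite stops of AGVs delay it without blocking it. However, it may keep a crossing idle while a move is admitted there. The bound therefore requires that the order be followed. It is not claimed for an order that expires, as orders do in~\cite{openring}.

\section{Conclusion}

With two places per segment and Markov routes, a guarded advance is a random walk run backwards, and it leaves the wait graph a random spanning forest. This identity gives the least cost of an advance for rules that see only heads, and a product form on the safe states. On the torus grid it gives a schedule whose flow is within a logarithm of the best possible at every density. It remains to close that gap and to reach such a flow without reading the routes ahead.

\appendices
\section{Proofs}

\subsection{The push}

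\begin{proof}[Proof of Theorem~\ref{thm:push}]
\emph{The moves form a path.} Consider a move of the push out of a segment $u\ne v$. Then $u$ was full. In both cases of Definition~\ref{def:push}, the chain of $v$ ends at $u$ after the move, so the next move enters $u$. Hence a push that ends makes moves $\omega_{k-1}\to\omega_k,\dots,\omega_0\to\omega_1$ in this order, with $\omega_0=v$ and $r=\omega_k\notin F(n)$. Just before the move out of $\omega_i$, the occupancy is $n'+\one_v-\one_{\omega_{i+1}}$. For $0<i<k$, the segment $\omega_i$ is then full and differs from $v$ and $\omega_{i+1}$. So $\omega$ satisfies~\eqref{eq:adm}.

\emph{The probability of a run.} At the start, reveal the wishes of the full segments and of $v$. Before each move, reveal the wish of its target if the move fills the target and the target is not $v$. This information determines the push. While it runs, the revealed wishes are exactly those of the full segments and of $v$, because a full segment stays full until its head leaves. Each wish revealed beyond the initial map $f$ is thus a fresh draw from $P$.

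Every revealed wish is either used by one move or belongs to the final map $f'$ on $F(n')$. A run with outcome $(\omega,f')$ therefore has probability
\begin{equation}\label{eq:run}
P(\omega)\,w(f')/Z(n).
\end{equation}

\emph{Each outcome comes from exactly one run.} Fix $\omega$ as in~\eqref{eq:adm} and an acyclic $f'$ with $w(f')>0$. Let $y_0=(n',f')$. Obtain $y_{i+1}$ from $y_i$ as follows: return one AGV from $\omega_{i+1}$ to $\omega_i$, set $\nx(\omega_i)=\omega_{i+1}$, and hide any wish of $\omega_{i+1}$ unless $\omega_{i+1}=v$. A run with outcome $(\omega,f')$ must pass through $y_k,\dots,y_0$ and reveal the hidden wishes. So there is at most one such run.

For $i\ge1$, the occupancy of $y_i$ is $n'+\one_v-\one_{\omega_i}$. By~\eqref{eq:adm} its entries lie in $[0,B]$ and $\omega_i$ is not full. Each $y_{i+1}$ is safe, by induction: a new cycle would contain $\omega_i$, whose wish is not full.

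We claim that in $y_i$ the chain of $v$ ends at $\omega_i$ and the push makes the move $\omega_{i-1}\to\omega_i$. For $i=1$ the chain is $(v,\omega_1)$, and the move is admitted since $y_0$ is safe. Now let $1\le i<k$, and let $x_0,\dots,x_q=\omega_i$ be the chain in $y_i$. In $y_{i+1}$ the segment $x_q$ is full. There are two cases.
\begin{enumerate}
\item $\omega_{i+1}\notin\{x_1,\dots,x_{q-1}\}$. The chain becomes $x_0,\dots,x_q,\omega_{i+1}$. Its last link is admitted since $y_i$ is safe.
\item $\omega_{i+1}=x_j$ with $1\le j<q$. The chain becomes $x_0,\dots,x_j$, and the hidden wish of $x_j$ is $x_{j+1}$. The move $x_{j-1}\to x_j$ would close the cycle $x_j,\dots,x_q$. The push therefore makes the move $x_q\to x_j$.
\end{enumerate}
This proves the claim. As $y_k$ is safe and has occupancy $n$, the run exists.

\emph{Summing up.} The sum of~\eqref{eq:run} over $f'$ is $P(\omega)Z(n')/Z(n)$. Given $\omega$, the map $f'$ has law $w(f')/Z(n')$ and all other remaining steps are unrevealed. This is (ii).

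If $v$ is full, then $1/\alpha_n(v)$ is the mean number of visits to $v$ before the walk leaves $F(n)$. This is the $(v,v)$ entry of $(I-P_{F(n)})^{-1}$, so Cramer's rule gives
\begin{equation}\label{eq:alpha}
\alpha_n(v)=Z(n)/Z(n-\one_v).
\end{equation}
If $v$ is not full, both sides equal one. By Definition~\ref{def:trail}, a free walk has trail $\omega$ with probability $P(\omega)\alpha_{n'}(r)$. Dividing by $\alpha_n(v)$ and using~\eqref{eq:alpha} gives $P(\omega)Z(n')/Z(n)$ again. These probabilities therefore sum to one. So the push ends almost surely, and (i) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:least}]
Under a rule that sees only heads, each wish outside the initial map $f$ is a fresh draw from $P(s,\cdot)$. We may thus couple the rule and the push so that the $j$th head of each segment has the same wish in both. The arrivals at a segment are then a nondecreasing function of the vector of departure counts.

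Let $d$ be this vector for the rule just after its first move out of $v$. Let $d^*$ be the current vector of the unfinished push, and suppose that $d\ge d^*$. Put $U=\{s:d_s>d^*_s\}$, so that $v\in U$. It suffices to show that the source of the next move of the push lies in $U$. Wishes and fullness below refer to the state of the push.

If $x\in U$ wishes $y$, then $y$ has more arrivals under $d$ than under $d^*$. If $y$ is full, this forces $y\in U$. Hence the last link $s\to r$ of the chain of $v$ has $s\in U$, which settles the first case of Definition~\ref{def:push}.

In the second case, $r$ has one hole and more arrivals under $d$. If the cycle $r\to\dots\to u\to r$ avoided $U$, its segments would all be full under $d$, with unchanged wishes. The rule would then be unsafe. So the cycle meets $U$, and following it through full segments gives $u\in U$.
\end{proof}

\subsection{Product form}

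For an occupancy $m$ of $Q-1$ AGVs, let $U_m$ be the complement of $F(m)$. Let $\tau$ be the first positive time at which a free walk is in $U_m$, and put $K_m(v,r)=\Pr_v(X_\tau=r)$ for $v,r\in U_m$. This is the walk observed on $U_m$, so the restriction of $\pi$ is invariant for $K_m$.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Start from a forest law. By Theorem~\ref{thm:push}, the forest law holds at all times given the earlier trails, and the occupancy is a Markov chain. For $r\ne v$, it jumps from $n=m+\one_v$ to $m+\one_r$ at rate $\mu_vK_m(v,r)$ in the thinned process. In the plain process this rate is divided by $\alpha_n(v)$.

The chain is irreducible. It can transfer one unit along any arc of $P$ from a nonempty to a non-full segment. It can then do so along any simple path, by induction on the length: use the first arc first if its target has room, and last otherwise.

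Let $\phi(n)=\prod_s(\pi_s/\mu_s)^{n_s}$. With weights $\phi$, the flow from $m+\one_v$ to $m+\one_r$ in the thinned process is $\phi(m)\pi_vK_m(v,r)$. With weights $\phi Z$, the flow in the plain process is $\phi(m)Z(m)\pi_vK_m(v,r)$, by~\eqref{eq:alpha}. For each $m$ these flows balance, since $\pi$ is invariant for $K_m$. This proves (ii). Multiplying $\phi(n)Z(n)$ by $w(f)/Z(n)$ shows that~\eqref{eq:product} is stationary.

The pair $(n,f)$ is Markov because all other wishes are unrevealed between pushes. Once every initially full segment has been pushed, the trails determine the initial map $f$, and given the trails the floor has the forest law. So from any initial pair every pair of positive weight can be reached, which gives uniqueness.
\end{proof}

\subsection{Work and throughput}

On the grid, the planner's occupancy chain has the uniform stationary law $\nu$ on the set $\Omega_Q$ of occupancies, by Theorem~\ref{thm:product}(ii). Each occupancy has positive probability under $\nu$. It therefore suffices to prove almost sure statements for a start from $\nu$. By Theorem~\ref{thm:push}, given the earlier trails, pushes at $v$ with trail $\omega$ occur at rate
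\begin{equation}\label{eq:rate}
\ell^{-2}\,{\Pr}_v(X\text{ has trail }\omega).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
Fix $m\in\Omega_{Q-1}$. Sum the mean trail length at occupancy $m+\one_v$ over $v\in U_m$, counting a failure as zero. We claim that the sum is $N$.

Kac's formula gives $\sum_{v\in U_m}\E_v\tau=N$. Trails differ from these excursions only at segments $r$ with $m_r=B-1$. Let $t_r=\E_r[\tau;X_\tau=r]$. Failures at $r$ remove $t_r$ from the sum. An arrival at $r$ from another segment is followed by loops of mean total length $t_r/(1-K_m(r,r))$. Such arrivals have total mass $1-K_m(r,r)$, because $K_m$ is doubly stochastic. They add $t_r$, and the claim follows.

By~\eqref{eq:rate} and the ergodic theorem, the rate of moves is $\ell^{-2}N|\Omega_{Q-1}|/|\Omega_Q|$. Each $n\in\Omega_Q$ has at least $Q/B$ nonempty segments. Each $m\in\Omega_{Q-1}$ has at most $H+1\le2H$ non-full ones. Counting the pairs $(n,n-\one_v)$ gives $|\Omega_{Q-1}|/|\Omega_Q|\ge Q/(2BH)$. Finally, $\ell^{-2}N=H/B$.
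\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Pushes that share a segment conflict. So each segment sees the same arrivals and departures, in the same order, as in the simulation, and every move is possible when it is made. Simultaneous moves use distinct crossings. Any state of the schedule can be continued to the state after some initial list of pushes, which is safe. Full cycles never dissolve, so every state is safe. A nonempty segment is pushed at a rate bounded away from zero, so every AGV moves infinitely often.

The earliest unfinished push is always running, so $\Lambda\ge1$. If $D<A\ell\sqrt\kappa$, then $Q/(\ell^2\kappa)\le2BA^2$, and hence $\Lambda\ge Q/(2BA^2\ell^2\kappa)$.

Otherwise Lemma~\ref{lem:depth} applies. The step at which a push ends is the largest number of moves on a dependency path that ends with it. For large $T$, all pushes of planning time $[0,T]$ thus end by step $C_1\ell^2\kappa T$. Lemma~\ref{lem:work} gives $\Lambda\ge Q/(2B^2C_1\ell^2\kappa)$. In both cases~\eqref{eq:ell} yields~\eqref{eq:main}.
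\end{proof}

\section{Proof of the Depth Bound}

Constants $c,C>0$ depend only on $B$ and $p$ and may change from line to line. They do not depend on $A$, which is chosen large in terms of them. A segment is located at its downstream crossing, and distances are in the maximum norm.

\subsection{Boxes and faults}

Choose the integer $J\ge0$ for which $\lambda=2^{-J}D$ satisfies
\[
A\ell\sqrt\kappa\le\lambda<2A\ell\sqrt\kappa .
\]
Repeated halving cuts the torus into nested square \emph{boxes} of levels $j=J,\dots,0$. A box $b$ of level $j$ has side $L=2^j\lambda$ and contains $|b|\in[L^2,3L^2]$ segments. Its \emph{density} is its number of holes divided by $|b|$. The torus has density $\rho=B/\ell^2$. A box of level $j$ is
\begin{itemize}
\item \emph{moderate} if its density lies in $[\rho/2,2\rho]$;
\item \emph{good} if it is moderate and contains at least $L^2/(400\ell^2)$ non-full segments at mutual distance at least $\ell$;
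\item \emph{faulty} if it is moderate, and either it is not good or the density of one of its children differs from its own by more than $2^{-j/2}\rho/8$.
\end{itemize}

\begin{lemma}[Faults]\label{lem:fault}
(i) If neither a box nor any of its ancestors is faulty, the box is good. (ii) Permute the entries of any occupancy uniformly at random within a box of side $L$. Then the box is faulty with probability at most $L^{-80}$.
\end{lemma}

\begin{proof}
(i) Since $\sum_{j\ge1}2^{-j/2}/8<1/2$, induction from the torus downwards shows that all these boxes are moderate. A moderate box that is not faulty is good.

(ii) We may assume that the box $b$ is moderate. It then has at least $|b|/(2\ell^2)$ non-full segments. Place $k=\lfloor|b|/(100\ell^2)\rfloor$ of them one after another. Each lands closer than $\ell$ to an earlier one with conditional probability at most $18\ell^2k/(|b|-k)<1/4$. Except with probability $e^{-k/8}$, at least $k/2$ of them do not, and then $b$ is good.

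The number of holes in a child is a sum of values in $[0,B]$ sampled without replacement. Bernstein's inequality applies to such sums~\cite[Thm.~4]{hoeffding}. It bounds the probability of the stated deviation by $2\exp(-c2^{-j}L^2/\ell^2)$. The total is at most $9\exp(-cA^22^j\kappa)$. Since $\ln L\le C2^j\kappa\ln A$, this is at most $L^{-80}$ for large $A$.
\end{proof}

\subsection{Free walks}

\begin{lemma}[Returning and hitting]\label{lem:walk}
(i) A free walk avoids its starting segment for $\lfloor\sqrt\ell\rfloor$ steps with probability at most $C/\kappa$. (ii) Let $r$ be any segment. With probability at least $c$, a free walk started in a good box of side $L$ visits a non-full segment other than $r$ at a time in $[1,3L^2]$.
\end{lemma}

\begin{proof}
Lift the walk to the infinite grid, with transition probabilities $p_k(x,y)$. The lifted walk is irreducible, since every segment lies on a directed square and both turns are allowed. It is invariant under $(2\mathbb Z)^2$ and has no drift, since the uniform law is stationary. Its position is therefore a martingale with bounded steps plus a bounded term. Azuma's inequality gives
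\begin{equation}\label{eq:azuma}
\Pr\Bigl(\max_{k\le t}|X_k-X_0|\ge d\Bigr)\le Ce^{-cd^2/t},
\end{equation}
and the same holds for the reversed walk.

We use the local limit theorem for irreducible periodic walks~\cite{ikk}. Here it states that $k\,p_k(x,y)-\gamma e^{-q(y-x)/k}\to0$ as $k\to\infty$, uniformly in $x$ and $y$, for $k$ in the residue class that the period allows for $(x,y)$. The constant $\gamma$ is positive and $q$ is a positive definite quadratic form. Hence $p_k\le C/k$, and
\begin{equation}\label{eq:lower}
\sum_{k=t}^{2t}p_k(x,y)\ge c\quad\text{for } t\ge\max\{C,|x-y|^2\}.
\end{equation}
At time $\lfloor k/2\rfloor$, a path from $x$ to $y$ is at distance at least $|x-y|/2$ from one of its ends. Apply~\eqref{eq:azuma} to that half and the bound $C/k$ to the other half. This gives
\begin{equation}\label{eq:gauss}
p_k(x,y)\le(C/k)\,e^{-c|x-y|^2/k}.
\end{equation}

(i) By~\eqref{eq:lower}, $\sum_{k\le t}p_k(v,v)\ge c(1+\ln t)$. Decomposing by the last visit to $v$ shows that the probability of no return in $t$ steps is at most the inverse of this sum.

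(ii) Let $S$ be the separated set of the box, without $r$. Let $V$ count the visits to $S$ at times in $[t,2t]$, where $t=\lceil L^2\rceil$. By~\eqref{eq:lower}, $\E V\ge cL^2/\ell^2$. By~\eqref{eq:gauss} and separation, $p_k(y,S)\le C(k^{-1}+\ell^{-2})$ for $k\ge1$. Hence
\[
\E[V\mid V>0]\le C(\ln L+L^2/\ell^2)\le CL^2/\ell^2,
\]
where we used $L^2/\ell^2\ge\kappa$. So $\Pr(V>0)\ge c$.

Returns and hits in the plane project to returns and hits on the torus.
\end{proof}

\subsection{Three kinds of pushes}

Consider a push at $v$. Its \emph{size} is the least $i\ge0$ such that its trail has at most $8^i\lambda^2$ steps and stays within distance $8^i\lambda$ of $v$. Its \emph{weight} is $8^{\text{size}}$.

Its \emph{rank} is the least $j\ge0$ such that, for all $i$ with $j\le i\le J$, no faulty box of level $i$ lies within distance $8^i\lambda$ of $v$ just before the push. The push is
\begin{itemize}
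\item \emph{global} if its rank is $J+1$, that is, if the torus is faulty;
\item \emph{exceptional of level $j$} if its rank is $j+1\in[1,J]$ and its size is at most $j+1$;
\item \emph{ordinary} otherwise. Its rank is then at most $J$, and either zero or less than its size.
\end{itemize}

Let $W$ denote the total weight of a dependency path. The path contains at most $\lambda^2W$ moves. Conflicting pushes of weights $a$ and $a'$ start at distance at most $\lambda(a+a')+2$. So the distances between consecutive starting segments sum to at most $3\lambda W$.

\begin{lemma}[Global pushes]\label{lem:global}
Almost surely, for all large $T$, the global pushes in $[0,T]$ have total weight at most $2T$.
\end{lemma}

\begin{proof}
A weight is at most eight times the length of the trail. A trail ends no later than the first return of the walk to $v$, which has mean $N$. The law $\nu$ is invariant under permutations, so by Lemma~\ref{lem:fault}(ii) the torus is faulty with probability at most $D^{-80}$. The mean weight per unit time is thus at most $8N^2D^{-80}\le1$. The ergodic theorem completes the proof.
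\end{proof}

\begin{lemma}[Ordinary pushes]\label{lem:ord}
In every occupancy, ordinary pushes of size $\sigma$ start in a given box of level $0$ at rate at most $\beta_\sigma=CA^2e^{-c2^\sigma}$.
\end{lemma}

\begin{proof}
Let $\sigma=0$. Such a push has rank zero, so the box is good and has at most $C\lambda^2/\ell^2$ non-full segments. At most $C\lambda^2/\ell+C\lambda\sqrt\ell\le C\lambda^2/\kappa$ of its segments lie within distance $\sqrt\ell$ of these or of its complement. From any other segment $v$, a walk that returns within $\sqrt\ell$ steps fails. So $\alpha_n(v)\le C/\kappa$ by Lemma~\ref{lem:walk}(i). The total rate is at most $C\lambda^2/(\ell^2\kappa)\le CA^2$.

Let $\sigma\ge1$ and $i=\sigma-1$. The rank is at most $\min\{i,J\}$. By Lemma~\ref{lem:fault}(i), all boxes of level $\min\{i,J\}$ within distance $8^i\lambda$ of $v$ are good. We bound the probability in~\eqref{eq:rate} of a trail of size greater than $i$.

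Such a trail has more than $\lambda$ steps. By~\eqref{eq:adm}, the walk then avoids $v$ during its first $\lfloor\sqrt\ell\rfloor$ steps, which has probability at most $C/\kappa$. Condition on these steps. By~\eqref{eq:azuma}, the walk moves farther than $8^i\lambda$ from $v$ by time $8^i\lambda^2$ with probability at most $Ce^{-c8^i}$.

If it does not, the trail has more than $8^i\lambda^2$ steps. By~\eqref{eq:adm}, the walk then visits at most one non-full segment at positive times up to $8^i\lambda^2$. The time after the conditioned steps contains $\lfloor2^i/8\rfloor$ windows of $\lceil3\cdot4^i\lambda^2\rceil$ steps. By Lemma~\ref{lem:walk}(ii), until two have been found, each window that starts in a good box finds a new non-full segment with conditional probability at least $c$. So this case has probability at most $Ce^{-c2^i}$.

Summing over the box gives a rate of at most $C\lambda^2e^{-c2^\sigma}/(\ell^2\kappa)\le\beta_\sigma$.
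\end{proof}

\begin{lemma}[Exceptional pushes]\label{lem:exc}
Almost surely, for all large $T$, the following holds. On every dependency path in $[0,T]$ of weight $W\ge T$, the exceptional pushes have total weight at most $W/4$.
\end{lemma}

\begin{proof}
Fix a level $j<J$, with side $L\ge A$. Let $\mathcal L$ be the generator of the occupancy chain. Norms and inner products are those of $L^2(\nu)$. Since $\nu$ is stationary,
\[
\mathcal D(g):=-\langle g,\mathcal Lg\rangle=\tfrac12\sum_{n\ne n'}\nu(n)\mathcal L(n,n')\bigl(g(n')-g(n)\bigr)^2 .
\]

\emph{Step 1: local mixing.} For an arc $e=(x,y)$ of $P$, let $\tau_e$ exchange $n_x$ and $n_y$. This exchange consists of at most $B$ transfers of one AGV between $x$ and $y$. Each transfer is, in one of its two directions, a transition of rate at least $c\ell^{-2}$. As $\nu$ is uniform,
\[
\sum_e\|g-g\circ\tau_e\|^2\le C\ell^2\mathcal D(g).
\]
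Let $\Pi_b$ average over all permutations of the entries in a box $b$. Each such permutation is a product of at most $CL^3$ exchanges $\tau_e$ with $e$ within distance $C$ of $b$, and each exchange preserves $\nu$. By the triangle inequality, $\|g-\Pi_bg\|\le CL^3\max_e\|g-g\circ\tau_e\|$ over these arcs. Summing the squares over the boxes of level $j$ gives
\begin{equation}\label{eq:poincare}
\sum_b\|g-\Pi_bg\|^2\le CL^6\ell^2\mathcal D(g)\le L^9\mathcal D(g).
\end{equation}

\emph{Step 2: time spent in faults.} Let $\chi_b$ indicate that $b$ is faulty. Lemma~\ref{lem:fault}(ii) says that $\Pi_b\chi_b\le L^{-80}$, so
\[
\langle\chi_b,g^2\rangle\le2\|g-\Pi_bg\|^2+2L^{-80}\|g\|^2 .
\]
For a set $\mathcal B$ of boxes of level $j$, put $Y_{\mathcal B}=\sum_{b\in\mathcal B}\chi_b$. With~\eqref{eq:poincare},
\[
\bigl\langle g,(\mathcal L+\tfrac12L^{-9}Y_{\mathcal B})g\bigr\rangle\le L^{-80}|\mathcal B|\,\|g\|^2 .
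\]
The semigroup of this operator thus has norm at most $\exp(L^{-80}|\mathcal B|t)$ at time $t$. Let $\mathcal B(t)$ be deterministic, piecewise constant and eventually empty. The Feynman--Kac formula gives
\begin{equation}\label{eq:fk}
\ln\E\exp\Bigl(\tfrac12L^{-9}\!\int\! Y_{\mathcal B(t)}(n_t)\,dt\Bigr)\le L^{-80}\!\int\!|\mathcal B(t)|\,dt .
\end{equation}

\emph{Step 3: connected sets in space and time.} Put $M=L^{25}$. Cut the torus into $\max\{1,\lfloor D/M\rfloor\}^2$ equal squares and planning time into intervals of length $M$. A \emph{block} is a square times an interval. Two blocks are adjacent if their closures meet.

Fix a set $\mathcal A$ of $a$ blocks. Let $\mathcal N$ count the exceptional pushes of level $j$ that start in $\mathcal A$. Let $\mathcal B(t)$ consist of the boxes of level $j$ within distance $L^3$ of the slice of $\mathcal A$ at time $t$. Then $\int|\mathcal B(t)|\,dt\le aM^3$, so the right side of~\eqref{eq:fk} is at most $a$.

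Each counted push has rank $j+1$, so it starts within distance $8^j\lambda\le L^3$ of a faulty box of level $j$. At most $CL^6\le L^7$ segments are that close to a given box. The compensator $I$ of $\mathcal N$ is therefore at most $L^7\int Y_{\mathcal B(t)}(n_t)\,dt$.

Put $\theta=L^{-17}$. The exponential supermartingale of a counting process gives $\E\exp(2\theta\mathcal N-(e^{2\theta}-1)I)\le1$. By Cauchy--Schwarz and~\eqref{eq:fk},
\[
\E e^{\theta\mathcal N}\le\bigl(\E e^{4\theta I}\bigr)^{1/2}\le e^{a}.
\]
There are at most $NC^a$ connected sets of $a$ blocks that contain a block at time zero. Apply Markov's inequality and the Borel--Cantelli lemma. Almost surely, for all large $a$, each of these sets has $\mathcal N\le CL^{17}a$.

\emph{Step 4: dependency paths.} Take a path of weight $W\ge T$. Join the starting points of its pushes by a curve in space and time that begins at time zero. The curve has length at most $3\lambda W+T\le4\lambda W$. For large $T$, it lies in a connected set of exactly $a=\lceil C\lambda W/M\rceil$ blocks, and this number tends to infinity with $T$.

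By Step 3, the exceptional pushes of level $j$ on the path have total weight at most
\[
8^{j+1}\cdot CL^{17}\lambda W/M\le CL^{-4}W .
\]
There are finitely many levels, and the sum over them is at most $CA^{-4}W\le W/4$.
\end{proof}

\subsection{Counting dependency paths}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Fix $A$ large enough for the lemmas above, and let $C_0\ge8$. Suppose that, for a large integer $T$, some dependency path in $[0,T]$ has weight $W\ge C_0T$. By Lemmas~\ref{lem:global} and~\ref{lem:exc}, its ordinary pushes have weight at least $W/2$. So for some $\sigma\ge0$, it contains $k\ge1$ ordinary pushes of size $\sigma$ with $8^\sigma k\ge2^{-\sigma-2}W$. This gives
\begin{equation}\label{eq:Tk}
W\le4\cdot16^\sigma k,\qquad T\le4\cdot16^\sigma k/C_0 .
\end{equation}

Record the boxes of level $0$ in which these $k$ pushes start. Measured in boxes, their consecutive distances sum to at most $3W+k\le13\cdot16^\sigma k$. There are at most $N(C16^\sigma)^{2k}$ such sequences of boxes.

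Fix one sequence. By Lemma~\ref{lem:ord}, the mean number of time-ordered $k$-tuples of such pushes in $[0,T]$ is at most $(\beta_\sigma T)^k/k!$. For $(T,\sigma,k)$ as in~\eqref{eq:Tk}, the probability that any such tuple exists is therefore at most
\[
N\bigl(CA^2\,4096^\sigma e^{-c2^\sigma}/C_0\bigr)^k\le N\,32^{-(\sigma+1)k},
\]
if $C_0$ is a large enough multiple of $A^2$.

For given $\sigma$ and $k$, at most $16^\sigma k$ positive integers $T$ satisfy~\eqref{eq:Tk}. The probabilities thus have a finite sum over all $(T,\sigma,k)$. By the Borel--Cantelli lemma, almost surely $W<C_0T$ for all large integers $T$ and all dependency paths in $[0,T]$. Such a path contains at most $\lambda^2C_0T\le4A^2C_0\ell^2\kappa T$ moves. Rounding $T$ up proves the lemma with $C_1=8A^2C_0$.
\end{proof}

\end{document}
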